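\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\nag}{n^{\mathrm{ag}}}
\newcommand{\nre}{n^{\mathrm{re}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vcdim}{VCdim}

\title{Learnability of probabilistically robust classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

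\begin{document}

\maketitle

\begin{abstract}
A classifier is probabilistically robust at an example if a random perturbation leads to a mistake with probability at most $\rho$. For $\rho=0$, every class of finite VC dimension can be learned by an improper rule. We show that this fails for every $\rho\in(0,1)$. For $\rho<1/2$, it fails already for half-planes under random rotations with a suitable smooth density, and for a class of VC dimension one under Gaussian noise. We characterize the classes that are learnable under all perturbation models by the size of their antichains. We also show that a tolerance $\gamma$ in the level $\rho$ restores learnability at the optimal cost of a factor $\log(1/\gamma)$.
\end{abstract}

\noindent
\textbf{Keywords:} Probabilistic robustness, improper learning, sample complexity, group convolution, VC dimension

\noindent
\textbf{Mathematics Subject Classification:} 68Q32, 68T05, 05D10

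\section{Introduction}

A classifier is often required to keep its prediction when its input is rotated, shifted, or corrupted by noise. Adversarial robustness demands this for every admissible perturbation. Since a few rare perturbations can then dominate the risk, Robey, Chamon, Pappas, and Hassani \cite{robey} proposed \emph{probabilistic robustness}. Here the perturbation is random, and an example counts as a mistake only if its perturbed version is misclassified with probability larger than a prescribed level $\rho$.

The sample complexity of the adversarial problem, which corresponds to $\rho=0$, is well understood. Montasser, Hanneke, and Srebro \cite{mhs} proved that there are classes of VC dimension one that no \emph{proper} rule can learn, that is, no rule whose output belongs to the class. They also proved that an improper rule learns every class of finite VC dimension, whatever the perturbations are. Hanneke and Shaeiri \cite{hs} recently obtained the optimal rates. For $\rho>0$, an example in \cite{robey} shows that the relaxation can lower the sample complexity. Raman, Subedi, and Tewari \cite{rst} showed that proper learning can nevertheless remain impossible. In addition, they proved that every VC class is learnable if the rule only has to compete with hypotheses evaluated at a stricter level $\rho-\gamma$, with a number of samples polynomial in $1/\gamma$.

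The lower bound of \cite{rst} concerns proper rules only. It leaves open whether the positive theorem of \cite{mhs} extends to $\rho>0$, that is, whether finite VC dimension suffices for probabilistically robust learning. We are not aware of an earlier answer. \emph{We show that it does not suffice, even for linear classifiers in the plane.} Our results are the following.

\begin{enumerate}
\item For every $\rho\in(0,1/2)$, there is a smooth density on the rotation group of the plane under which half-planes cannot be learned by any rule (Theorem~\ref{thm:halfplanes}).
\item For every $\rho\in(0,1/2)$ and every additive noise with a density, some class of VC dimension one cannot be learned (Theorem~\ref{thm:additive}). This covers Gaussian noise and uniform noise on a ball.
\item For every $\rho\in(0,1)$, a class is learnable under all perturbation models if and only if a combinatorial parameter, its anchored width, is finite (Corollary~\ref{cor:characterization}). In that case empirical risk minimization succeeds.
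\item With a tolerance $\gamma$, the worst-case agnostic sample complexity of classes of VC dimension $d$ is of order $d\log(1/\gamma)/\epsilon^2$, for fixed confidence and $\rho<1/2$ (Theorems~\ref{thm:upperTol} and \ref{thm:lowerTol}). This improves the dependence on $\gamma$ in \cite{rst} exponentially.
\end{enumerate}

Our starting point is an idea of Petersen and Sepliarskaia \cite{ps} about group convolutional neural networks. They found that a unit which integrates over a group and then applies a threshold can have an arbitrarily large VC dimension with only two parameters. The kernel stores the required patterns on disjoint parts of the group, and a scalar parameter selects among them. The probabilistically robust loss is also a thresholded integral, with the law of the perturbation in the role of the kernel, and we store patterns in this law in the same way.

By itself, this would only rule out uniform convergence, which fails for $\rho=0$ as well. To defeat improper rules, we repeat the stored patterns periodically. A positive and a negative example then read the same pooled value and impose incompatible conditions on it. Every classifier has to give up one of the two examples, and only the sample can tell it which one.

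Section~\ref{sec:model} describes the learning problem and the two parameters that govern it. The upper bounds are proved in Subsection~\ref{sec:upper}. Subsection~\ref{sec:lower} states the lower bounds and then supplies the constructions behind them.

\section{Probabilistically robust learning}\label{sec:model}

\subsection{Preliminaries}

Throughout, $\cX$ is an infinite measurable space with measurable singletons, and $[m]\coloneqq\{1,\dots,m\}$. A \emph{classifier} is a measurable map $f\colon\cX\to\{0,1\}$, which we identify with the set $f^{-1}(1)$. For a measure $\nu$, we write $\nu(f)\coloneqq\int f\,d\nu$. An \emph{example} is a pair $\xi=(x,y)\in\cX\times\{0,1\}$. The letter $C$ denotes absolute constants.

\begin{definition}[Perturbation model]
A \emph{perturbation model} is a family $\mu=(\mu_x)_{x\in\cX}$ of probability measures on $\cX$ such that $x\mapsto\mu_x(f)$ is measurable for every classifier $f$.
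\end{definition}

\begin{example}
If $g\colon\cX\to\cX$ is a random map, then the laws $\mu_x$ of $g(x)$ form a perturbation model. This is the setting of \cite{rst}, and all models constructed below are of this form. We speak of \emph{additive noise} if $\cX=\R^d$ and $g$ is a random translation.
\end{example}

\begin{definition}[Probabilistically robust risk]
The \emph{error} of a classifier $f$ at an example is
\[
\err(f;x,0)\coloneqq\mu_x(f),\qquad \err(f;x,1)\coloneqq1-\mu_x(f).
\]
For $\rho\in[0,1)$, we say that $f$ \emph{passes} $\xi$ if $\err(f;\xi)\le\rho$, and that it \emph{fails} $\xi$ otherwise. For a distribution $D$ on examples, the \emph{risk} of $f$ is
\[
R_\rho(f)\coloneqq D(\{\xi\colon\err(f;\xi)>\rho\}).
\]
\end{definition}

A learning rule knows the hypothesis class $\cH$, the model $\mu$, and all numerical parameters. It may be randomized, and it may return any classifier.

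\begin{definition}[Sample complexity]
Let $0\le\gamma\le\rho$ and $\epsilon,\delta\in(0,1/2)$. The \emph{agnostic sample complexity with tolerance $\gamma$}, denoted by $\nag_\gamma(\epsilon,\delta)$, is the least $n$ for which some rule has the following property. For every $D$, given $n$ independent examples from $D$, it returns with probability at least $1-\delta$ a classifier $f$ with
\begin{align}\label{eq:goal}
R_\rho(f)\le\inf_{h\in\cH}R_{\rho-\gamma}(h)+\epsilon.
\end{align}
The \emph{realizable sample complexity} $\nre_\gamma(\epsilon,\delta)$ is defined by admitting only those $D$ for which $R_{\rho-\gamma}(h)=0$ for some $h\in\cH$. We omit the subscript if $\gamma=0$. The class $\cH$ is \emph{learnable} if $\nre(\epsilon,\delta)<\infty$ for all $\epsilon,\delta$.
\end{definition}

Since $\nre\le\nag$, a class that is not learnable in this sense is not agnostically learnable either. Our upper bounds are subject to the usual measurability conventions, which hold, for instance, for countable classes. They rest on the following standard results.

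\begin{theorem}\label{thm:standard}
Let $\mathcal{F}$ be a class of $[0,1]$-valued measurable functions. In parts 1--3, let the functions be $\{0,1\}$-valued, with $\vcdim(\mathcal F)\le V$.
\begin{enumerate}
\item \textup{(Sauer's lemma, \cite[Lemma 6.10]{ssbd})} On $m$ points, $\mathcal F$ has at most $\sum_{j\le V}\binom mj$ restrictions.
\item \textup{(\cite[Theorem 6.8]{ssbd})} With probability $1-\delta$, a minimizer over $\mathcal F$ of the empirical mean has expectation within $\epsilon$ of the infimum, provided that the sample size is at least $C(V+\log(1/\delta))/\epsilon^2$. If some member of $\mathcal F$ has expectation zero, then $C(V\log(1/\epsilon)+\log(1/\delta))/\epsilon$ samples suffice.
\item \textup{(\cite{haussler})} For every probability measure $\nu$ and every $t\in(0,1]$, at most $e(V+1)(2e/t)^V$ balls of radius $t$ in $L^1(\nu)$, centered in $\mathcal F$, are needed to cover $\mathcal F$.
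\item \textup{(\cite[Theorem 2.14.1]{vdvw} and the bounded differences inequality)} Let $N(t)$ bound the covering number of $\mathcal F$ at radius $t$ in $L^2(Q)$ for all probability measures $Q$. With probability $1-\delta$, all empirical means of a sample of size $n$ differ from their expectations by at most
\[
\frac{C}{\sqrt n}\left(\int_0^1\sqrt{1+\log N(t)}\,dt+\sqrt{\log(1/\delta)}\right).
\]
\end{enumerate}
\end{theorem}

\subsection{Pooled dimension and anchored width}

The risk depends on a hypothesis $h$ only through the pooled values $\mu_x(h)$. It is therefore natural to shatter measures instead of points. For $p,q\in\cX$, we set
\[
\cH_{p,q}\coloneqq\{h\in\cH\colon h(p)=1,\ h(q)=0\}.
\]

\begin{definition}[Pooled dimension]\label{def:pooled}
A set of classifiers \emph{shatters} the probability measures $\nu_1,\dots,\nu_m$ if it contains classifiers $h_b$, $b\in\{0,1\}^m$, such that
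\begin{align}\label{eq:shatter}
\max_{b\colon b_i=0}\nu_i(h_b)<\min_{b\colon b_i=1}\nu_i(h_b)\quad\text{for all }i\in[m].
\end{align}
The \emph{pooled dimension} $P(\cH)\in\{0,1,\dots,\infty\}$ is the supremum of all $m$ such that some $\cH_{p,q}$ shatters $m$ probability measures.
\end{definition}

\begin{definition}[Anchored width]
An \emph{antichain} is a family of sets none of which contains another. The \emph{anchored width} $w(\cH)$ is the supremum, over $p,q\in\cX$, of the cardinalities of finite antichains in $\cH_{p,q}$.
\end{definition}

Neither parameter depends on $\rho$ or $\mu$.

\begin{example}
Half-lines in $\R$ have anchored width one, and so do singletons. The unit intervals that contain $0$ form an infinite antichain, and none of them contains $2$. Hence, intervals have infinite anchored width. The same holds for balls and boxes in $\R^d$, and for half-spaces if $d\ge2$.
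\end{example}

\section{Sample complexity of probabilistically robust learning}

\subsection{Upper bounds on the sample complexity}\label{sec:upper}

We begin with a bound that holds for all perturbation models at once.

\begin{theorem}[Upper bound without tolerance]\label{thm:upper}
Let $\rho\in(0,1)$, let $P\coloneqq P(\cH)<\infty$, and set $V\coloneqq P+\log_2\frac{1}{\rho(1-\rho)}$. For every perturbation model, empirical risk minimization over $\cH$ achieves
\[
\nag(\epsilon,\delta)\le C\,\frac{V+\log(1/\delta)}{\epsilon^2},\qquad
\nre(\epsilon,\delta)\le C\,\frac{V\log(1/\epsilon)+\log(1/\delta)}{\epsilon}.
\]
\end{theorem}

\begin{proof}
By part 2 of Theorem~\ref{thm:standard}, it suffices to show that the sets $\{\xi\colon\err(h;\xi)>\rho\}$, $h\in\cH$, have VC dimension at most $7V$.

Suppose that they shatter $m+2$ examples $(x_i,y)$ with a common label $y$. For $b\in\{0,1\}^m$, put $b_{m+1}\coloneqq1$ and $b_{m+2}\coloneqq0$. We can choose $h_b\in\cH$ such that, for all $i\in[m+2]$,
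\[
b_i=1\iff
\begin{cases}
\mu_{x_i}(h_b)>\rho&\text{if }y=0,\\
\mu_{x_i}(h_b)\ge1-\rho&\text{if }y=1.
\end{cases}
\]
Draw $p$ from $\mu_{x_{m+1}}$ and, independently, $q$ from $\mu_{x_{m+2}}$. For either value of $y$, each $h_b$ belongs to $\cH_{p,q}$ with probability at least $\rho(1-\rho)$. Hence, for some $p,q$, the set $\mathcal B\coloneqq\{b\colon h_b\in\cH_{p,q}\}$ has at least $\rho(1-\rho)2^m$ elements.

If $\mathcal B$ shatters a set $I\subset[m]$ of coordinates, then $\cH_{p,q}$ shatters the measures $\mu_{x_i}$, $i\in I$, so that $|I|\le P$. Sauer's lemma gives
\[
\rho(1-\rho)2^m\le\sum_{j\le P}\binom mj\le2^P\sum_{j=0}^m\binom mj2^{-j}=2^P(3/2)^m.
\]
Since $\log_2(4/3)>2/5$, we obtain $m\le5V/2$. Adding the contributions of the two labels, a shattered set has at most $5V+4$ elements. This is at most $7V$ because $V\ge2$.
\end{proof}

With a positive tolerance, the ordinary VC dimension is sufficient. As in \cite{rst}, we pass to a Lipschitz loss. We gain over that work by keeping the Lipschitz constant inside the covering number.

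\begin{theorem}[Upper bound with tolerance]\label{thm:upperTol}
Let $0<\gamma\le\rho<1$ and $\vcdim(\cH)\le d$, where $d\ge1$. For every perturbation model, a proper rule achieves
\[
\nag_\gamma(\epsilon,\delta)\le C\,\frac{d\log(2/\gamma)+\log(1/\delta)}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Define $L_h(\xi)\coloneqq\min\{1,\max\{0,(\err(h;\xi)-\rho+\gamma)/\gamma\}\}$. Then
\begin{align}\label{eq:sandwich}
R_\rho(h)\le\mathbb E_DL_h\le R_{\rho-\gamma}(h).
\end{align}
Let $Q$ be a distribution on examples and let $\nu\coloneqq\int\mu_x\,dQ(x,y)$. For $h,h'\in\cH$, we have
\[
\|L_h-L_{h'}\|_{L^2(Q)}^2\le\|L_h-L_{h'}\|_{L^1(Q)}\le\gamma^{-1}\|h-h'\|_{L^1(\nu)}.
\]
By part 3 of Theorem~\ref{thm:standard}, the class $\{L_h\colon h\in\cH\}$ admits the bound $N(t)=e(d+1)(2e/(\gamma t^2))^d$. The integral in part 4 is thus at most $C\sqrt{d\log(2/\gamma)}$. With the stated number of samples, all empirical means are therefore within $\epsilon/3$ of their expectations with probability $1-\delta$. By \eqref{eq:sandwich}, every $h$ that minimizes the empirical mean of $L_h$ up to $\epsilon/3$ then satisfies \eqref{eq:goal}.
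\end{proof}

If the perturbation is uniformly distributed on a group, then the tolerance comes for free. This is why our lower bounds for groups use non-constant densities.

\begin{corollary}
Let a compact group $G$ act measurably on $\cX$, and let $\mu_x$ be the law of $g\cdot x$ for $g$ drawn from the Haar probability measure. If $\rho<1/2$, then every class of finite VC dimension is learnable.
\end{corollary}

\begin{proof}
Fix $\rho'\in(\rho,1/2)$, and let $h$ be the output of the rule of Theorem~\ref{thm:upperTol} at level $\rho'$ with tolerance $\rho'-\rho$. The classifier $f\coloneqq\{x\colon\mu_x(h)>1/2\}$ is constant on orbits. Therefore, $\err(h;\xi)\le\rho'$ implies $\err(f;\xi)=0$, and $R_\rho(f)\le R_{\rho'}(h)$.
\end{proof}

\subsection{Lower bounds on the sample complexity}\label{sec:lower}

All lower bounds hold for arbitrary learning rules. In this subsection, we assume that $\epsilon\le1/32$ and $\delta\le1/8$. Each proof exhibits a configuration of examples that we call a conflict system. Lemma~\ref{lem:conflict} turns such a system into a lower bound, and the systems themselves are built in Subsection~\ref{sec:constructions}.

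\begin{theorem}[Half-planes under random rotations]\label{thm:halfplanes}
Let $\rho\in(0,1/2)$. There is a positive $C^\infty$ probability density $\cK$ on $\T\coloneqq\R/2\pi\Z$ with the following property. If the inputs are rotated about the origin by an angle with density $\cK$, then the class of closed half-planes in $\R^2$ has $\nre(\epsilon,\delta)=\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:circle} provides one density with conflict systems of every size, and Lemma~\ref{lem:conflict} applies to each of them.
\end{proof}

In the next result, the noise is prescribed and the class is constructed.

\begin{theorem}[Additive noise]\label{thm:additive}
Let $\rho\in(0,1/2)$ and $d\in\N$. For every additive noise on $\R^d$ that has a Lebesgue density, there is a countable class of VC dimension one with $\nre(\epsilon,\delta)=\infty$.
\end{theorem}

\begin{proof}
We combine Lemmas~\ref{lem:additive} and \ref{lem:conflict}.
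\end{proof}

\begin{remark}
Theorem~\ref{thm:additive} cannot hold for $\rho>1/2$. Indeed, a shift by $1/N$ in the first coordinate exchanges $f_N\coloneqq\{z\colon\lfloor Nz_1\rfloor\text{ is even}\}$ with its complement. Since translation is continuous in $L^1$, it follows that $\mu_x(f_N)\to1/2$ uniformly in $x$, so that $f_N$ eventually passes all examples.

Nor can the class in Theorem~\ref{thm:additive} be the class of half-spaces. Under additive noise, the error of a half-space is monotone in the normal coordinate of $x$. The failed examples with a given label thus form a half-space, and empirical risk minimization succeeds.
\end{remark}

The two remaining theorems are the counterparts of the upper bounds.

\begin{theorem}[Lower bound without tolerance]\label{thm:lower}
Let $\rho\in(0,1)$. For every class $\cH$, there is a perturbation model, consisting of finitely supported measures, such that
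\[
\nre(\epsilon,\delta)\ge\frac{P(\cH)}{16\epsilon},\qquad\nag(\epsilon,\delta)\ge\frac{P(\cH)}{1024\epsilon^2}.
\]
This includes the case $P(\cH)=\infty$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:conflict} to the systems of Lemma~\ref{lem:general}.
\end{proof}

\begin{theorem}[Lower bound with tolerance]\label{thm:lowerTol}
Let $\rho\in(0,1/2)$. There is $\gamma_0>0$ such that the following holds for all $\gamma\in(0,\gamma_0]$ and all even $d$. For a suitable distribution on a finite cyclic group of rotations of $\R^d$, the homogeneous half-spaces, which have VC dimension $d$, satisfy
\[
\nre_\gamma(\epsilon,\delta)\ge\frac{d\log(1/\gamma)}{C\epsilon},\qquad
\nag_\gamma(\epsilon,\delta)\ge\frac{d\log(1/\gamma)}{C\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Let $m\coloneqq\lceil\frac12\log_2(1/\gamma)\rceil$ and $k\coloneqq6(m2^m+1)$. For small $\gamma$, we have $m\ge2$ and $2\rho/(1-2\rho)\le k\le\rho/\gamma$. Lemma~\ref{lem:finite} then yields a conflict system with tolerance $\gamma$ and size $dm/2-1\ge dm/4$. The claim follows from Lemma~\ref{lem:conflict}.
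\end{proof}

For fixed $\rho$ and $\delta$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that the agnostic sample complexity of a class with $P(\cH)\ge1$ under its worst perturbation model is of order $P(\cH)/\epsilon^2$. They also identify the parameter that replaces the VC dimension when $\rho>0$.

\begin{corollary}[Characterization of learnability]\label{cor:characterization}
For $\rho\in(0,1)$, the following are equivalent:
\begin{enumerate}
\item $w(\cH)<\infty$,
\item under every perturbation model, empirical risk minimization learns $\cH$ agnostically,
\item under every perturbation model, $\cH$ is learnable by some rule.
\end{enumerate}
In particular, for every $\rho\in(0,1)$, there is a model under which intervals are not learnable.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:sperner} and \ref{lem:ramsey} below, the first condition is equivalent to $P(\cH)<\infty$. It thus implies the second by Theorem~\ref{thm:upper}. The second implies the third, and the third implies $P(\cH)<\infty$ by Theorem~\ref{thm:lower}.
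\end{proof}

The corollary concerns all models simultaneously, as does the theorem of \cite{mhs}. We do not characterize learnability under one given model.

\subsubsection{Conflict systems}

\begin{definition}[Conflict system]\label{def:conflict}
A \emph{conflict system of size $m$ with tolerance $\gamma$} consists of two examples $a_0,a_1$, called \emph{anchors}, and pairs of examples $\xi_{i,0},\xi_{i,1}$, $i\in[m]$, with the following properties.
\begin{itemize}
\item[(C1)] Every classifier that passes both anchors fails at least one example of each pair.
\item[(C2)] For every $b\in\{0,1\}^m$, some $h_b\in\cH$ has error at most $\rho-\gamma$ at $a_0,a_1,\xi_{1,b_1},\dots,\xi_{m,b_m}$.
\end{itemize}
If no tolerance is mentioned, then $\gamma=0$.
\end{definition}

Condition (C1) refers to all classifiers, whether or not they belong to $\cH$. This is what makes the notion effective against improper rules.

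\begin{remark}\label{rem:anchors}
If $m$ pairs satisfy (C1) and (C2) without any anchors, then the choice $a_0=a_1=\xi_{m,1}$ turns the first $m-1$ pairs into a conflict system.
\end{remark}

The next proof combines (C1) with the classical argument of \cite{ehkv} and with Assouad's method, see \cite[Chapter 2]{tsybakov}.

\begin{lemma}\label{lem:conflict}
If there is a conflict system of size $m\ge1$ with tolerance $\gamma$, then
\[
\nre_\gamma(\epsilon,\delta)>\frac m{16\epsilon},\qquad\nag_\gamma(\epsilon,\delta)>\frac m{1024\epsilon^2}.
\]
\end{lemma}

\begin{proof}
We draw $b$ uniformly from $\{0,1\}^m$ and run the rule on $n$ examples from a distribution $D_b$, to be specified. Let $f$ be the output. Put $\hat b_i\coloneqq1$ if $f$ passes $\xi_{i,1}$ and $\hat b_i\coloneqq0$ otherwise, and let $\Delta$ be the fraction of indices with $\hat b_i\ne b_i$. If $f$ passes the anchors and $\hat b_i\ne b_i$, then $f$ fails $\xi_{i,b_i}$. This holds by definition if $b_i=1$, and by (C1) if $b_i=0$.

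In both cases below, we show that \eqref{eq:goal} implies $\Delta\le1/8$, whereas $\mathbb E\Delta\ge1/4$. Since $\Delta\le1$, the event $\Delta>1/8$ then has probability at least $1/7>\delta$. Hence, the rule is unsuccessful for some $b$.

\smallskip
\textbf{Case 1:} Realizable learning with $n\le m/(16\epsilon)$. Let $D_b$ be the mixture with weight $(1-8\epsilon)/2$ on each anchor and weight $8\epsilon/m$ on each $\xi_{i,b_i}$. By (C2), $R_{\rho-\gamma}(h_b)=0$. If $R_\rho(f)\le\epsilon$, then $f$ passes the anchors and $8\epsilon\Delta\le\epsilon$.

The component $\xi_{i,b_i}$ is never drawn with probability at least $1-8\epsilon n/m\ge1/2$. Conditionally on this event, $b_i$ is uniform and independent of $f$. Thus, $\mathbb E\Delta\ge1/4$.

\smallskip
\textbf{Case 2:} Agnostic learning with $n\le m/(1024\epsilon^2)$. Set $\beta\coloneqq16\epsilon\le1/2$. Let $D_b$ have weight $1/4$ on each anchor, weight $(1+\beta)/(4m)$ on each $\xi_{i,b_i}$, and weight $(1-\beta)/(4m)$ on each $\xi_{i,1-b_i}$. By (C2), the right-hand side of \eqref{eq:goal} is at most $(1-\beta)/4+\epsilon<1/4$. A classifier satisfying \eqref{eq:goal} therefore passes the anchors. By (C1), its risk is at least $(1-\beta)/4+\beta\Delta/2$, so that $\Delta\le1/8$.

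If $b$ and $b'$ differ in one coordinate, then the Kullback--Leibler divergence between $D_b$ and $D_{b'}$ is at most
\[
\frac\beta{2m}\ln\frac{1+\beta}{1-\beta}\le\frac{2\beta^2}m.
\]
By Pinsker's inequality, the laws of the two samples have total variation distance at most $\sqrt{n\beta^2/m}\le1/2$. Each $\hat b_i$ is thus wrong with probability at least $1/4$.
\end{proof}

\subsubsection{Antichains and pooled values}

We now show that the pooled dimension is finite exactly when the anchored width is. One direction is the count of subsets of size $\lfloor m/2\rfloor$ that is used in \cite{ps} to bound the size of a complete set of orders.

\begin{lemma}\label{lem:sperner}
If $P(\cH)\ge m\ge1$, then $w(\cH)\ge\binom m{\lfloor m/2\rfloor}$.
\end{lemma}

\begin{proof}
Let $h_b\in\cH_{p,q}$ satisfy \eqref{eq:shatter}. If $b\ne b'$ both have $\lfloor m/2\rfloor$ ones, then $b_i=1$ and $b_i'=0$ for some $i$. It follows that $\nu_i(h_b)>\nu_i(h_{b'})$, and hence $h_b\not\subset h_{b'}$. These hypotheses therefore form an antichain.
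\end{proof}

Conversely, a large antichain contains a long sequence along which the pooled value can be prescribed freely, up to an additive constant. The first step is a Ramsey argument in the spirit of the results on unavoidable traces in \cite{bb}.

\begin{lemma}\label{lem:ramsey}
For every $m\in\N$, there is $W\in\N$ such that $w(\cH)\ge W$ implies $P(\cH)\ge m$.
\end{lemma}

\begin{proof}
Let $M\coloneqq2^m$, and let $h_1,\dots,h_W$ be an antichain in some $\cH_{p,q}$. For $i<j$, choose points $u_{i,j}\in h_i\setminus h_j$ and $v_{i,j}\in h_j\setminus h_i$. We color each triple $i<j<l$ by the six bits
\[
h_i(u_{j,l}),\ h_j(u_{i,l}),\ h_l(u_{i,j}),\ h_i(v_{j,l}),\ h_j(v_{i,l}),\ h_l(v_{i,j}).
\]
If $W$ is large enough, then Ramsey's theorem yields $M+2$ indices all of whose triples have the same color $(c_1,\dots,c_6)$. We relabel these indices as $0,\dots,M+1$, preserving their order.

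The \emph{trace} of a point $z$ is the vector $(h_1(z),\dots,h_M(z))$. For $i\in[M]$, we have the following traces, in which the middle entry is in position $i$:
\begin{align*}
u_{i,M+1}&\colon\ (c_1,\dots,c_1,1,c_2,\dots,c_2),& u_{0,i}&\colon\ (c_2,\dots,c_2,0,c_3,\dots,c_3),\\
v_{i,M+1}&\colon\ (c_4,\dots,c_4,0,c_5,\dots,c_5),& v_{0,i}&\colon\ (c_5,\dots,c_5,1,c_6,\dots,c_6).
\end{align*}
We use the points $u_{i,M+1}$ if $c_2=0$, and the points $u_{0,i}$ if $c_2=1$. Their traces include all unit vectors $\mathbf e_i$, or all vectors $\one-\mathbf e_i$, or all non-constant decreasing binary vectors. Likewise, we use $v_{0,i}$ if $c_5=0$ and $v_{i,M+1}$ if $c_5=1$. This gives the same alternative with increasing in place of decreasing vectors.

Let $\mathcal C\subset\R^M$ be the convex cone generated by all traces and by $\pm\one$. If $\mathcal C$ contains all $\mathbf e_i$ or all $\one-\mathbf e_i$, then $\mathcal C=\R^M$, since adding a constant makes any vector nonnegative or nonpositive. Otherwise, $\mathcal C$ contains both $s$ and $\one-s$, and hence $\pm s$, for every decreasing binary vector $s$. These vectors span $\R^M$, so that again $\mathcal C=\R^M$.

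Consequently, for every $t\in\R^M$, there are a finitely supported nonnegative measure $\nu$ and $\alpha\in\R$ such that $\nu(h_j)=\alpha+t_j$ for all $j\in[M]$. We index $h_1,\dots,h_M$ by $b\in\{0,1\}^m$ and apply this, for each $i\in[m]$, to $t_b\coloneqq b_i$. The resulting measures are nonzero because $t$ is not constant. After normalization, they satisfy \eqref{eq:shatter}.
\end{proof}

\subsubsection{Construction of expressive perturbation models}\label{sec:constructions}

We first treat an arbitrary class, with no restriction on the model.

\begin{lemma}\label{lem:general}
Let $\rho\in(0,1)$. There is a perturbation model, consisting of finitely supported measures, under which $\cH$ has a conflict system of size $m$ for every $m\in\N$ with $m\le P(\cH)$.
\end{lemma}

\begin{proof}
Fix such an $m$, and let $\nu_1,\dots,\nu_m$ and $h_b\in\cH_{p,q}$ satisfy \eqref{eq:shatter}. The sets $h_b$ generate a finite partition of $\cX$. Moving the mass of each cell to one of its points, we may assume that the $\nu_i$ are finitely supported. Let $\alpha_i<\beta_i$ be the two sides of \eqref{eq:shatter}, and put
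\[
\lambda\coloneqq\min\{\rho,1-\rho\},\qquad s_i\coloneqq\rho-\lambda\alpha_i,\qquad t_i\coloneqq\rho-\lambda(1-\beta_i).
\]
Then $s_i,t_i\in[0,1-\lambda]$. We choose $2m+2$ distinct points $x_0,x_1,x_{i,0},x_{i,1}$ and define
\begin{align*}
\mu_{x_0}&\coloneqq\delta_q,&\mu_{x_{i,0}}&\coloneqq\lambda\nu_i+s_i\delta_p+(1-\lambda-s_i)\delta_q,\\
\mu_{x_1}&\coloneqq\delta_p,&\mu_{x_{i,1}}&\coloneqq\lambda\nu_i+t_i\delta_q+(1-\lambda-t_i)\delta_p.
\end{align*}
For $y\in\{0,1\}$, let $a_y\coloneqq(x_y,y)$ and $\xi_{i,y}\coloneqq(x_{i,y},y)$. A classifier $f$ passes both anchors if and only if $f(p)=1$ and $f(q)=0$. In that case,
\[
\err(f;\xi_{i,0})=\rho+\lambda(\nu_i(f)-\alpha_i),\qquad\err(f;\xi_{i,1})=\rho+\lambda(\beta_i-\nu_i(f)).
\]
The sum of these errors exceeds $2\rho$, which is (C1). The definition of $\alpha_i$ and $\beta_i$ gives (C2).

Since $\cX$ is infinite, we can use disjoint sets of points $x_y,x_{i,y}$ for different $m$. At all remaining points, we put $\mu_x\coloneqq\delta_x$. This model is induced by the random map that moves the countably many chosen points independently and fixes the others.
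\end{proof}

For additive noise, we place the two examples of a pair at a distance at which passing both is barely impossible. A small correction of a common classifier then suffices to pass either one. Giving every pattern its own region for this correction keeps the VC dimension equal to one. The latter device comes from the lower bounds for proper rules in \cite{mhs,rst}.

\begin{lemma}\label{lem:additive}
Under the assumptions of Theorem~\ref{thm:additive}, there is a countable class of VC dimension one that has conflict systems of every size.
\end{lemma}

\begin{proof}
For $v\in\R^d$, let
\[
r(v)\coloneqq\inf_{A\subset\R^d\text{ Borel}}\max\{\mu_0(\R^d\setminus A),\mu_v(A)\}.
\]
The function $r$ is continuous because translation is continuous in $L^1$. Moreover, $r(0)\ge1/2$, and the centered ball of radius $|v|/2$ shows that $r(v)\to0$ as $|v|\to\infty$.

For $m\in\N$, set $\eta_m\coloneqq\min\{2^{-m}\rho/3,\,1/2-\rho\}$. Choose $v_m$ with $r(v_m)=\rho+\eta_m$, a Borel set $A_m$ with
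\[
\mu_0(\R^d\setminus A_m)\le\rho+2\eta_m,\qquad\mu_{v_m}(A_m)\le\rho+2\eta_m,
\]
and a ball $U_m$ of measure at least $1-\eta_m$ under both $\mu_0$ and $\mu_{v_m}$. These measures have no atoms. We can therefore partition $U_m\setminus A_m$ into sets $E^1_{m,b}$, $b\in\{0,1\}^m$, of equal $\mu_0$-measure, and $U_m\cap A_m$ into sets $E^0_{m,b}$ of equal $\mu_{v_m}$-measure.

Choose points $x_{m,i}$, for $m\in\N$ and $i\in[m]$, such that the balls $x_{m,i}+U_m$ are pairwise disjoint. Define
\[
h_*\coloneqq\bigcup_{m,i}\big(x_{m,i}+(U_m\cap A_m)\big),\qquad
E_{m,b}\coloneqq\bigcup_{i\in[m]}\big(x_{m,i}+E^{b_i}_{m,b}\big),
\]
and let $\cH$ consist of the symmetric differences $h_{m,b}\coloneqq h_*\triangle E_{m,b}$. The sets $E_{m,b}$ are pairwise disjoint, so at each point at most one hypothesis differs from $h_*$. Shattering two points would require two such hypotheses. Hence, $\vcdim(\cH)=1$.

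For fixed $m$, let $\xi_{i,1}\coloneqq(x_{m,i},1)$ and $\xi_{i,0}\coloneqq(x_{m,i}+v_m,0)$. No classifier passes both, because $r(v_m)>\rho$. On the other hand, splitting the error into the parts inside and outside of $x_{m,i}+U_m$ gives
\[
\err(h_{m,b};\xi_{i,b_i})\le(1-2^{-m})(\rho+2\eta_m)+\eta_m\le\rho-2^{-m}\rho+3\eta_m\le\rho.
\]
The claim follows from Remark~\ref{rem:anchors}.
\end{proof}

We turn to half-spaces under rotations. Now the class is fixed, and the patterns are stored in a kernel on the group, as in \cite{ps}. We begin with finite groups.

\begin{lemma}\label{lem:finite}
Let $\rho\in(0,1/2)$, let $d$ be even, and let $m\ge2$ be such that $k\coloneqq6(m2^m+1)\ge2\rho/(1-2\rho)$. There is a distribution on a cyclic group of $k$ rotations of $\R^d$ under which the homogeneous half-spaces have a conflict system of size $dm/2-1$ with tolerance $\rho/k$.
\end{lemma}

\begin{proof}
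Write $k=6q$. Let $T_1,\dots,T_{q-1}$ be the concatenation of all words in $\{-1,1\}^m$, and let $T_0=T_q=0$. We define a kernel $\cK$ of period $2q$ on $\Z/k\Z$ by
\[
\cK(j)\coloneqq\frac{1+u_j}k,\qquad\cK(q+j)\coloneqq\frac{1-u_j}k,\qquad u_j\coloneqq\frac{T_j-T_{j+1}}2,\qquad0\le j<q.
\]
It is nonnegative, and each period has mass $1/3$. For $s\in[q-1]$, removing one period and telescoping yields
\begin{align}\label{eq:read}
\sum_{j=s}^{s+3q-1}\cK(j)=\frac13+\frac1k\Big(q+\sum_{j=s}^{q-1}u_j-\sum_{j=0}^{s-1}u_j\Big)=\frac12+\frac{T_s}k.
\end{align}
Identify $\R^d$ with $\C^{d/2}$, and let $j\in\Z/k\Z$ act by multiplication with $\zeta^j$, where $\zeta^t\coloneqq e^{2\pi\im t/k}$. We draw $j$ from $(1-\lambda)\delta_0+\lambda\cK$, where $\lambda\coloneqq2\rho(1+1/k)\le1$. For $l\in[d/2]$ and $i\in[m]$, consider the pair
\[
\xi_{(l,i),0}\coloneqq(\zeta^{-i}\mathbf e_l,0),\qquad\xi_{(l,i),1}\coloneqq(\zeta^{2q-i}\mathbf e_l,1).
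\]
For a classifier $f$, put $F\coloneqq\sum_j\cK(j)f(\zeta^{j-i}\mathbf e_l)$. Since $\cK$ has period $2q$, both examples read this same value:
\begin{align*}
\err(f;\xi_{(l,i),0})&=(1-\lambda)f(\zeta^{-i}\mathbf e_l)+\lambda F,\\
\err(f;\xi_{(l,i),1})&=(1-\lambda)\big(1-f(\zeta^{2q-i}\mathbf e_l)\big)+\lambda(1-F).
\end{align*}
The sum is at least $\lambda>2\rho$, which proves (C1) without anchors.

Given bits $b_{l,i}$, choose integers $0\le\theta_l\le q-1-m$ with $T_{\theta_l+i}=2b_{l,i}-1$ for all $i\in[m]$, and let
\[
h\coloneqq\Big\{z\colon\operatorname{Re}\sum_lz_l\,\zeta^{-\theta_l-(3q-1)/2}\ge0\Big\}.
\]
Put $s\coloneqq\theta_l+i\in[q-1]$. The point $\zeta^{j-i}\mathbf e_l$ lies in $h$ exactly if $j\in\{s,\dots,s+3q-1\}$ modulo $k$. This range contains $2q$ and does not contain $0$. By \eqref{eq:read},
\[
\err(h;\xi_{(l,i),b_{l,i}})=\lambda\Big(\frac12-\frac1k\Big)=\rho\Big(1+\frac1k\Big)\Big(1-\frac2k\Big)\le\rho-\frac\rho k.
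\]
This proves (C2), and Remark~\ref{rem:anchors} finishes the proof.
\end{proof}

\begin{remark}
If every $\mu_x$ is supported on at most $k$ points and $\vcdim(\cH)=d$, then Sauer's lemma bounds the VC dimension of the losses by $Cd\log(2k)$; compare \cite{akm}. Lemmas~\ref{lem:finite} and \ref{lem:conflict} show that, for fixed $\rho\in(0,1/2)$, no rule avoids the factor $\log k$. In the adversarial problem, improper rules remove all dependence on $k$ \cite{mhs}.
\end{remark}

On the circle, one kernel can hold the words of all lengths. However, the gap $\lambda-2\rho$ in the previous proof must be smaller than the amplitude of the stored words, so no fixed gap works for all $m$. We therefore make the gap exactly zero and reopen it by moving the examples of a pair slightly toward each other.

\begin{lemma}\label{lem:circle}
Let $\rho\in(0,1/2)$. There is a positive $C^\infty$ probability density $\cK$ on $\T$ such that the closed half-planes in $\C$ have conflict systems of every size when $\mu_z$ is the law of $e^{\im g}z$ and $g$ has density $\cK$.
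\end{lemma}

\begin{proof}
\textbf{Step 1:} A base kernel. For an integer $k$ not divisible by $3$, set
\[
v\coloneqq\frac{2\pi}k,\qquad\kappa\coloneqq\frac{1-2\rho}v,\qquad L\coloneqq\frac{1-\rho}\kappa,\qquad y_*\coloneqq\frac{1-4\rho/3}\kappa,\qquad A\coloneqq\frac\rho{2\pi}.
\]
We fix $k$ so large that $L<1$. The points $y_*$ and $y_*-v=2\rho/(3\kappa)$ lie in $(0,L)$, and subtracting $2\pi/3$ moves both into $(L-2\pi,0)$. Let $\cK_0$ be the convolution on $\T$ of $A+\kappa\one_{[0,L]}$ with an even smooth probability density of sufficiently small support. Then $\cK_0$ is a smooth probability density with $\cK_0\ge A$ and $\|\cK_0'\|_{L^1(\T)}\le2\kappa$. Moreover,
\begin{align}\label{eq:base}
\int_{y-2\omega}^y\cK_0(g)\,dg=2A\omega+\kappa y
\end{align}
for all $(y,\omega)$ near $(y_*,\pi/3)$ or near $(y_*-v,\pi/3)$.

\smallskip
\textbf{Step 2:} Points and half-planes along a spiral. Let $c\coloneqq(1+2A/\kappa)/\sqrt3$. For $t,\sigma\in\R$, define
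\[
z_t\coloneqq e^{-(1+\im c)t},\qquad
h_\sigma\coloneqq\Big\{z\colon\operatorname{Re}\big(ze^{-\im(y_*-\pi/3+c\sigma)}\big)\ge e^\sigma/2\Big\}.
\]
With $u\coloneqq\sigma+t$, we have $e^{\im g}z_t\in h_\sigma$ if and only if $\cos(g-y_*+\pi/3-cu)\ge e^u/2$. For $u$ near $0$, the set of these $g$ is the arc $\Gamma(u)\coloneqq[Y(u)-2\Omega(u),Y(u)]$, where
\[
\Omega(u)\coloneqq\arccos(e^u/2),\qquad Y(u)\coloneqq y_*-\pi/3+cu+\Omega(u).
\]
For the point $e^{\im v}z_t$, the corresponding arc is $\Gamma(u)-v$. By \eqref{eq:base}, the integrals of $\cK_0$ over these two arcs are
\[
S(u)\coloneqq2A\Omega(u)+\kappa Y(u)\qquad\text{and}\qquad S(u)-(1-2\rho).
\]
From $\Omega(0)=\pi/3$ and $\Omega'(0)=-1/\sqrt3$, we obtain
\begin{align}\label{eq:stationary}
Y(0)=y_*,\qquad Y'(0)=\frac{2A}{\sqrt3\,\kappa}>0,\qquad S(0)=1-\rho,\qquad S'(0)=0.
\end{align}

\smallskip
\textbf{Step 3:} Storing the words. For $m\in\N$, let $s_m\coloneqq2^{-m}/(m2^m+1)$. Choose a smooth function $T_m$ with compact support in $I_m\coloneqq(2^{-m},2^{-m+1})$ whose signs at the points $2^{-m}+js_m$, $j\in[m2^m]$, spell the concatenation of all words in $\{-1,1\}^m$. We scale it so that $\|T_m\|_{C^m}\le2^{-m}$. Then $T\coloneqq\sum_mT_m$ is smooth, and all its derivatives vanish at $0$.

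By \eqref{eq:stationary}, the function $E\coloneqq(1-\rho-S+T)\circ Y^{-1}$ is smooth near $y_*$, with $E(y_*)=E'(y_*)=0$. Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to $1$ near $0$. For small $r\in(0,v/4)$, let $\Psi$ be the $v$-periodic extension of
\[
y\mapsto\chi\big((y-y_*)/r\big)E(y),\qquad|y-y_*|\le v/2,
\]
where the product is read as zero for $|y-y_*|\ge r$. Since $E$ vanishes to second order, we have $\|\Psi'\|_\infty=O(r)$ and $\|\Psi''\|_\infty=O(1)$ as $r\to0$. The support of $\Psi$ in $\T$ has length at most $2kr$. We can thus fix $r$ such that
\begin{align}\label{eq:small}
\|\Psi'\|_\infty<A,\qquad\|\Psi''\|_{L^1(\T)}\le\kappa.
\end{align}
Then $\cK\coloneqq\cK_0+\Psi'$ is a positive smooth probability density on $\T$.

As $3$ does not divide $k$, the point $y_*-2\pi/3$ has distance $v/3$ from $y_*+v\Z$, so $\Psi$ vanishes near it. For $u$ near $0$, the integral of $\Psi'$ over $\Gamma(u)$ is therefore $\Psi(Y(u))=1-\rho-S(u)+T(u)$. By periodicity, the integral over $\Gamma(u)-v$ is the same. Together with Step 2, this shows that, whenever $\sigma+t$ is near $0$,
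\begin{align}\label{eq:errors}
\err(h_\sigma;z_t,1)=\rho-T(\sigma+t),\qquad\err(h_\sigma;e^{\im v}z_t,0)=\rho+T(\sigma+t).
\end{align}

\smallskip
\textbf{Step 4:} The conflict systems. Let $m$ be so large that \eqref{eq:errors} holds for $\sigma+t\in I_m$. For $\tau\in[0,v)$ and $j\in[m]$, define
\[
\xi_{j,1}\coloneqq(z_{js_m},1),\qquad\xi_{j,0}\coloneqq(e^{\im(v-\tau)}z_{js_m},0).
\]
By the choice of $T_m$, for every $b\in\{0,1\}^m$ there is $\sigma_b$ such that, for all $j\in[m]$, the point $\sigma_b+js_m$ lies in $I_m$ and $T$ has the sign $2b_j-1$ there. For $\tau=0$, it follows from \eqref{eq:errors} that $\err(h_{\sigma_b};\xi_{j,b_j})<\rho$ for all $b$ and $j$. These finitely many errors depend continuously on $\tau$. We fix $\tau>0$ for which the inequalities persist, which gives (C2).

It remains to verify (C1). The periodicity of $\Psi$ and \eqref{eq:small} yield
\[
\|\cK-\cK(\cdot-v+\tau)\|_{L^1}\le(v-\tau)\|\cK_0'\|_{L^1}+\tau\|\Psi''\|_{L^1}\le2\kappa v-\kappa\tau.
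\]
Let $f$ be any classifier and put $F(g)\coloneqq f(e^{\im g}z_{js_m})$. Since $0\le F\le1$ and $\cK-\cK(\cdot-v+\tau)$ has integral zero,
\begin{align*}
\err(f;\xi_{j,1})+\err(f;\xi_{j,0})&=1-\int_\T F(g)\big(\cK(g)-\cK(g-v+\tau)\big)\,dg\\
&\ge1-\frac12(2\kappa v-\kappa\tau)=2\rho+\frac{\kappa\tau}2>2\rho.
\end{align*}
Hence, $f$ fails one of the two examples. By Remark~\ref{rem:anchors}, we have a conflict system of size $m-1$ for every large $m$. The kernel $\cK$ does not depend on $m$, and smaller systems are obtained by discarding pairs.
\end{proof}

\end{document}
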